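# The number of efficient solutions in bi-objective uncapacitated facility location with random fixed costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myung, Kim and Tcha approximate the trade-off between profit and profitability in uncapacitated facility location by scaling all fixed costs with a parameter. We ask how many solutions this produces. Suppose that the $m$ fixed costs are independent, lie in $(0,b]$ and have densities at most $\phi/b$, and that the profitability index never exceeds $\bar\theta\ge1$. We show that the expected number is at most $1+m\sqrt{\phi\ln\bar\theta}$, for arbitrary revenues. The known general bound is $O(m^2\phi)$. For $\bar\theta\ge128$ and $3/2\le\phi\le2^{m^{1/3}}$, the smaller of the two bounds is the exact worst-case order, while the complete efficient set has worst-case expected size of order $m^2\phi$. For deterministic fixed costs and Euclidean distances in the plane, the worst-case number lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt m\log m)}$.

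*Keywords:* Location; Bi-objective; Profitability; Parametric programming; Smoothed analysis

## 1. Introduction

A firm choosing facility sites may care about both its net profit and the return on the money invested. Myung, Kim and Tcha [13] introduced a version of the uncapacitated facility location problem (UFLP) with these two objectives. Their heuristic multiplies every fixed cost by a parameter $\theta$, which runs from 1 up to the largest attainable profitability index. Each linear piece of the resulting value function supplies an efficient solution, provided a minimum profit is met.

The number of pieces governs both the work of the heuristic and the length of the list given to the decision maker. In all 36 experiments of [13], the list is shorter than the number $m$ of sites. No explanation seems to have been sought, although parametric problems can have very many pieces [5,7]. The experiments use random fixed costs, and transportation costs from warehouse location and travelling salesman data. We ask whether randomness or geometry forces a short list, and how much of the efficient set such a list can leave out.

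The closest earlier work counts Pareto optima of 0–1 problems with one arbitrary objective and one random linear objective. Beier and Vöcking [3] gave a polynomial bound. Beier, Röglin and Vöcking [2] improved it to $O(m^2\phi)$, where $\phi$ bounds the normalized densities; see the survey [14]. This order is attained for Pareto optima [3,4], and it is the best bound we know of that applies to the heuristic. Bounds on random shadows of polytopes [1,8,9] concern two linear objectives, whereas revenue here is a nonlinear function of the open facilities and is not perturbed.

We show that the expected length of the list is at most $1+m\sqrt{\phi\ln\bar\theta}$ when the profitability index is at most $\bar\theta$. For $\bar\theta\ge128$ and $3/2\le\phi\le2^{m^{1/3}}$, we construct instances showing that the worst-case order is exactly
$$\min\{m\sqrt{\phi\ln\bar\theta},\;m^2\phi\}.$$
Thus the heuristic reaches the quadratic bound only when $\bar\theta$ is exponential in $m^2\phi$. The complete efficient set reaches it already for $\bar\theta=128$, so the length of the list can be only of the order of the square root of that set's size. Planar geometry without randomness gives no polynomial bound.

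Section 2 fixes the model. The upper bound is proved in Section 3 and the matching instances are built in Section 4. Section 5 treats the plane. Section 6 evaluates the bound on a test problem of [13], and Section 7 concludes.

## 2. Model formulation

Let $I$ be the set of $m$ sites and $J$ the set of customers. Customer $j$ has demand $D_j$, the unit price is $p$, the unit cost of supplying $j$ from $i$ is $t_{ij}\ge0$, and opening $i$ costs $f_i>0$. An efficient solution assigns customers optimally, so we identify it with its set $S$ of open sites. Put
$$CI(S)=\sum_{j\in J}D_j\max\Big\{0,\max_{i\in S}(p-t_{ij})\Big\},\qquad IN(S)=\sum_{i\in S}f_i,$$
with $CI(\emptyset)=0$. For a required profit $\pi_o>0$, the problem of [13] is
$$\text{(BP)}\qquad \max\ [\,CI(S)-IN(S),\ CI(S)/IN(S)\,]\quad\text{s.t.}\quad CI(S)-IN(S)\ge\pi_o .$$
A feasible set is *efficient* if no feasible set is at least as good in both objectives and better in one. Define
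$$V_\theta(S)=CI(S)-\theta\,IN(S),\qquad z(\theta)=\max_{S\subseteq I}V_\theta(S),\qquad \theta_p=\max_{S\ne\emptyset}\frac{CI(S)}{IN(S)} .$$
The function $z$ is convex and piecewise linear, and it is positive exactly for $\theta<\theta_p$. We call a feasible set *generated* if it is the unique maximizer of $V_\theta$ for some $\theta\in(1,\theta_p)$. Let $N$ and $N_{\rm eff}$ be the numbers of generated and efficient sets. Generated sets are efficient [13, Theorem 3], so $N\le N_{\rm eff}$.

In Sections 3 and 4 the $f_i$ are independent and have densities, and all other data are fixed. Almost surely the lines $V_\theta(S)$ then have distinct slopes, no two meet at $\theta=1$, and no three meet at a positive $\theta$. Each such coincidence would impose a nontrivial linear equation on the $f_i$. The generated sets are therefore almost surely exactly those returned by the heuristic.

For $\bar\theta\ge1$, let $\mathcal C(m,\phi,\bar\theta)$ be the class of these random instances with at most $m$ sites in which

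- for some $b$, each $f_i$ lies in $(0,b]$ and has density at most $\phi/b$, and
- $\theta_p\le\bar\theta$ almost surely.

For example, fixed costs uniform on $[100,300]$ have $\phi=3/2$.

We will need a variant of [13, Theorem 3] in which $\theta$ may depend on the competing solution.

**Lemma 1.** *Let $S$ be feasible. Suppose that for each $T\subseteq I$ there is a $\theta$ with $1<\theta<CI(S)/IN(S)$ and $V_\theta(T)\le V_\theta(S)$. Then $S$ is efficient.*

**Proof.** If $T$ dominates $S$, the affine function $V_\theta(T)-V_\theta(S)$ is nonnegative at $\theta=1$ and at $\theta=CI(S)/IN(S)$, and positive at one of them. It is then positive everywhere between them. □

## 3. Counting the generated solutions

Let $\theta_1<\dots<\theta_q$ be the break points of $z$ in $(1,\theta_p)$, so that $N\le q+1$. Let $S_{l-1}$ and $S_l$ be the optimal sets just before and just after $\theta_l$. The investment drops there by
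$$\Delta_l=IN(S_{l-1})-IN(S_l)>0 .$$
If $IN^*$ is the investment of the profit-maximizing set, then
$$\sum_l\Delta_l\le IN^*. \tag{1}$$

Many break points therefore require many small drops. Comparing total length with edge lengths in this way is familiar from shadow bounds [1,9]. To control the small drops we use a threshold for each cost, as in the isolation lemma [12]. Write $\ln^+x=\ln\max\{1,x\}$.

**Lemma 2.** *Suppose that $f_i$ has density at most $\phi_i$, and let $\Phi=\sum_i\phi_i$. Then*
$$\mathbb E\sum_{l=1}^q\frac1{\Delta_l}\le\Phi\;\mathbb E\ln^+\theta_p .$$

**Proof.** Say that $i$ *closes* at $\theta_l$ if $i\in S_{l-1}\setminus S_l$. Since $\Delta_l>0$, some site closes at each break point. Fix $i$ and condition on all other fixed costs. The functions
$$z^+(\theta)=\max_{S\ni i}\{CI(S)-\theta\,IN(S\setminus\{i\})\},\qquad z^-(\theta)=\max_{S\not\ni i}V_\theta(S)$$
do not depend on $f_i$. Neither does $\theta_p^{(i)}$, the largest profitability index of a nonempty set avoiding $i$ (zero if there is none).

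If $i$ closes at $\theta_l$, then
$$z^+(\theta_l)-\theta_lf_i=z^-(\theta_l)=z(\theta_l)>0. \tag{2}$$
In particular $\theta_l<\theta_p^{(i)}$. Cut $(1,\theta_p^{(i)})$ at the break points of $z^+$ and $z^-$. Equation (2) can hold at a cut point for only finitely many values of $f_i$, and we disregard these values.

Consider one of the resulting intervals $(\theta',\theta'')$, on which $z^+(\theta)-z^-(\theta)=\alpha-\gamma\theta$. Suppose that $i$ closes at a point $\theta_l$ of this interval. The sets $S_{l-1}$ and $S_l$ attain $z^+$ and $z^-$ at $\theta_l$, where both functions are differentiable. Hence $\gamma=IN(S_{l-1}\setminus\{i\})-IN(S_l)$. Together with (2), this gives
$$\Delta_l=\gamma+f_i=\alpha/\theta_l .$$
Thus $\alpha>0$, the interval contains at most one such break point, and $\gamma+f_i$ lies between $\alpha/\theta''$ and $\alpha/\theta'$. The expected value of $1/\Delta_l$ contributed by this interval is at most
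$$\phi_i\int_{\alpha/\theta''}^{\alpha/\theta'}\frac{dx}{x}=\phi_i\ln\frac{\theta''}{\theta'} .$$
The sum over all intervals is at most $\phi_i\ln^+\theta_p^{(i)}$, and $\theta_p^{(i)}\le\theta_p$. Remove the conditioning and sum over $i$. □

**Theorem 3.** *Under the assumptions of Lemma 2,*
$$\mathbb E N\le1+\sqrt{\Phi\cdot\mathbb E\,IN^*\cdot\mathbb E\ln^+\theta_p}. \tag{3}$$
*For instances in $\mathcal C(m,\phi,\bar\theta)$ we have $\mathbb Eq^2\le m^2\phi\ln\bar\theta$, and hence*
$$\mathbb EN\le1+m\sqrt{\phi\ln\bar\theta}.$$

**Proof.** By the Cauchy–Schwarz inequality and (1),
$$q^2\le\sum_l\Delta_l\cdot\sum_l\frac1{\Delta_l}\le IN^*\sum_l\frac1{\Delta_l}.$$
Take square roots and expectations, and apply the Cauchy–Schwarz inequality again. Lemma 2 then gives (3). For the second moment, use $IN^*\le mb$ and $\Phi\le m\phi/b$ in the same display. □

The proof does not use the form of $CI$. It applies to any deterministic revenue function with $CI(\emptyset)=0$, including those of capacitated and multicommodity models.

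For comparison, the result of [2] is as follows. Suppose a 0–1 problem in $m$ variables has one arbitrary objective and one linear objective, whose coefficients are independent, lie in $[0,1]$ and have densities at most $\phi$. Then the expected number of Pareto optima is $O(m^2\phi)$. Every efficient set of (BP) is Pareto optimal for maximizing $CI$ and minimizing $IN$. So in $\mathcal C(m,\phi,\bar\theta)$,
$$\mathbb EN\le\mathbb EN_{\rm eff}=O(m^2\phi). \tag{4}$$

## 4. Instances attaining the bounds

Throughout this section $m$ exceeds an absolute constant and $3/2\le\phi\le2^{m^{1/3}}$. Revenue will be a concave function of a total weight. Small items with geometrically increasing weights allow this total to be adjusted in fine steps. A related doubling device appears in [4]. Here the essential point is that the cheapest way to obtain a given weight has a nearly linear cost.

Let $d\ge2$ and $G\ge0$ be integers with $2^G\le mφ$, to be chosen later. Put
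$$\delta=\frac3{2\phi},\quad \nu=\Big\lfloor\frac m3\Big\rfloor,\quad h=2^{-G},\quad r=2^{d+1},\quad \beta=\frac{10^4\delta}{m},\quad B_g=\min\Big\{\Big(\frac32\Big)^g\beta,\frac\delta4\Big\}.$$

*Items.* There are $\nu$ large items, of level $G$ and weight $w_i=1$, and $\nu$ small items. For $0\le g<G$, exactly
$$n_g=2\lceil64(g+3)\delta/B_g\rceil$$
small items have level $g$ and weight $w_i=2^gh$. The remaining small items have weight 0. There are enough small items, because $\sum_{g\ge0}(g+3)(2/3)^g=15$ and $G=O(m^{1/3})$ give
$$\sum_gn_g\le1920\,\delta/\beta+O(G^2)=0.192\,m+o(m).$$

*Sites.* Each item has a *main* site, and each small item also has a *substitute* site. The fixed costs of substitutes and of the sites of large items are uniform on $[1,1+2\delta]$. The main site of a small item has this distribution shifted by $(1-\delta)w_i$. All costs lie in $[1,3]$ and have density at most $\phi/3$.

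*Customers.* Take $\pi_o=1$, $p=2$ and $t_{ij}\in\{1,2\}$. A customer then contributes its demand to $CI$ exactly when some open site *covers* it, meaning $t_{ij}=1$. Each small item has a customer of demand $12r$, covered by its two sites.

To define the other customers, make $d$ independent draws, each giving item $i$ with probability $w_i/(2m)$ and otherwise nothing. For each nonempty set $Z$ that can be the set of items drawn, create a customer covered by the main sites of $Z$. Its demand is $2mr/d$ times the probability of $Z$. Main sites of total weight $W$ earn from these customers
$$R(W)=\frac{2mr}{d}\Big[1-\Big(1-\frac W{2m}\Big)^d\Big].$$
The total weight is at most $m$, and on $[0,m]$,
$$4\le R'\le r,\qquad -R''/R'\ge\eta:=\frac{d-1}{2m}. \tag{5}$$
A single site earns at most $13r$ and costs at least 1. Since $CI$ is subadditive, $\theta_p\le13r<2^{d+5}$.

Let $c_i$ be the fixed cost of the main site of item $i$, less that of its substitute if it has one. For a set $Y$ of items, write $c(Y)$ and $w(Y)$ for the corresponding sums. Let $S(Y)$ consist of the main sites of $Y$ and the substitutes of the small items outside $Y$. We use three properties.

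(a) $CI(S(Y))=12r\nu+R(w(Y))$, and $IN(S(Y))-c(Y)$ does not depend on $Y$.

(b) If $0<\theta<2r$ and $Y$ is the set of items whose main sites lie in $T$, then $V_\theta(T)\le V_\theta(S(Y))$, strictly unless $T=S(Y)$. Indeed, adding a missing substitute gains at least $12r-3\theta$, and removing a superfluous one saves its cost.

(c) Since $1\le IN(S(Y))\le6\nu$, the set $S(Y)$ has profitability index at least $2r$ and is feasible.

Fix a large item $e$. Define the *reduced costs* $\bar c_i=c_i-c_ew_i$, and put
$$Y_e=\{i:\bar c_i<0\},\qquad W_e=w(Y_e).$$
If $e'$ is a large item with $c_e<c_{e'}$, then $Y_e\cup\{e\}\subseteq Y_{e'}$. So almost surely the $\nu$ intervals $[W_e,W_e+1)$ are disjoint.

Call $e$ *good* if every level $g<G$ has two items with $\bar c_i\in(\tfrac34B_g,B_g]$ and two with $-\bar c_i\in(\tfrac34B_g,B_g]$.

**Lemma 4.** *Each large item is good with probability at least $1/2$.*

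**Proof.** Condition on $c_e$. For an item of level $g<G$,
$$\bar c_i=U_i-(c_e-1+\delta)w_i,$$
where the $U_i$ are independent with density $(2\delta-|x|)/(4\delta^2)$ on $[-2\delta,2\delta]$. The subtracted term lies in $[0,3\delta/2]$. Hence $\bar c_i$ has density at least $1/(16\delta)$ on $[-\delta/4,\delta/4]$, and it falls in each required interval with probability at least $B_g/(64\delta)$.

Split the level into two equal halves. A given half misses a given interval with probability at most $\exp(-g-3)$. The total failure probability is at most $4\sum_{g\ge0}\exp(-g-3)<1/2$. □

**Lemma 5.** *Let $e$ be good and let $W\in[W_e,W_e+1]$ be a multiple of $h$. Then some item set has weight $W$. If $Y$ is a cheapest such set, then every item set $Y'$, of weight $W'$ say, satisfies*
$$c(Y')-c(Y)\ge c_e(W'-W)-\frac\beta h\,|W'-W|. \tag{6}$$
*If $G=0$, the last term can be omitted.*

**Proof.** The *excess* $\bar c(Y')-\bar c(Y_e)$ of any set $Y'$ is nonnegative. Let $\Xi(W)$ be the least excess of a set of weight $W$. The sets $Y_e$ and $Y_e\cup\{e\}$ show that $\Xi(W_e)=\Xi(W_e+1)=0$. This settles the case $G=0$.

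Let $G\ge1$. At each level $g<G$, mark two positive and two negative items as in the definition of a good item. Adding positive marked items to $Y_e$ according to a binary expansion gives all the required weights. Note that a cheapest set $Y$ of weight $W$ takes the cheapest items within each level.

*Case 1: $W<W_e+1$.* We claim that $\Xi(W+h)\le\Xi(W)+\beta$. If a positive marked item of level 0 is missing from $Y$, adding it proves the claim. Suppose that neither is missing.

Whenever $Y$ contains both positive marked items of level $g$, it contains every item of level $g+1$ with $\bar c_i\le\frac32B_g$. Otherwise we could replace the two by that item, keeping the weight and lowering the cost. Since $B_{g+1}\le\frac32B_g$, induction shows that $Y$ contains all positive marked items and all large items with $\bar c_i\le0$. It then contains every item of positive weight in $Y_e\cup\{e\}$. This gives $W\ge W_e+1$, a contradiction.

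*Case 2: $W>W_e$.* We claim that $\Xi(W-h)\le\Xi(W)+\beta$. If $Y$ contains a negative marked item of level 0, removing it proves the claim. Suppose that it contains neither.

Whenever $Y$ omits both negative marked items of level $g$, it omits every item of level $g+1$ with $\bar c_i\ge-\frac32B_g$, by the reverse replacement. By induction it omits all negative marked items and all large items with $\bar c_i\ge0$. Its items of positive weight then all lie in $Y_e$. This gives $W\le W_e$, a contradiction.

The two claims show that $\Xi$ has Lipschitz constant $\beta/h$ on the multiples of $h$ in $[W_e,W_e+1]$. If $W'$ lies in this interval, the excess of $Y'$ is therefore at least $\Xi(W)-(\beta/h)|W'-W|$. If $W'$ lies outside, this expression is nonpositive, because $\Xi$ vanishes at an endpoint between $W$ and $W'$. The same bound thus holds in both cases, and it is (6). □

We can now prove that the bounds of Section 3 are attained.

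**Theorem 6.** *There are absolute constants $c_0>0$ and $m_0$ such that the following holds for $m\ge m_0$, $3/2\le\phi\le2^{m^{1/3}}$ and $\bar\theta\ge128$.*

*(i) Some instance in $\mathcal C(m,\phi,\bar\theta)$ has $\mathbb EN\ge c_0\min\{m\sqrt{\phi\ln\bar\theta},\,m^2\phi\}$.*

*(ii) Some instance in $\mathcal C(m,\phi,128)$ with $O(m^2)$ customers has $\mathbb EN_{\rm eff}\ge c_0m^2\phi$.*

*All fixed costs are uniform on subintervals of $[1,3]$. For $\phi=3/2$, they are all uniform on $[1,3]$.*

**Proof.** For each good $e$ and each multiple $W$ of $h$ in $[W_e,W_e+1)$, take the cheapest item set $Y$ of weight $W$. It is almost surely unique. These sets have different weights, and by Lemma 4 their expected number is at least $\nu2^G/2$. We choose $d$ and $G$ so that every resulting $S(Y)$ is generated in (i) and efficient in (ii).

(i) Let $d=\lfloor\log_2\bar\theta\rfloor-5$, so that $d\ge2$ and $\theta_p\le\bar\theta$. Let $G$ be the largest nonnegative integer with
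$$2^G\le\min\Big\{\sqrt{\frac{\eta}{4\beta}},\ \frac1{4\beta}\Big\}, \tag{7}$$
or let $G=0$ if there is none. Then $2^G\le m\phi$, and $2^G$ is at least half the right side of (7). That side has order $\min\{\sqrt{\phi\ln\bar\theta},\,m\phi\}$.

Put $y=\min\{\eta h,1\}$. By (5), for $x\ge0$ within the domain,
$$|R'(W\pm x)-R'(W)|\ge R'(W)\,(1-\exp(-\eta x)).$$
The mean of $1-\exp(-\eta x)$ over $[0,u]$ increases with $u$, and at $u=y/\eta\le h$ it is at least $y/2-y^2/6\ge y/3$. Integrating, we obtain for $|W'-W|\ge h$
$$R(W')-R(W)\le R'(W)(W'-W)-\frac y3R'(W)|W'-W|. \tag{8}$$

Choose $\theta=R'(W)/c_e$, so that $4/3\le\theta\le R'(W)\le r$. If (7) holds, then $\beta/h\le y/4$. Otherwise $G=0$ and the last term of (6) is absent. In either case (a), (6) and (8) give, for every $Y'$ of weight $W'\ne W$,
$$V_\theta(S(Y'))-V_\theta(S(Y))\le\Big(\frac y4-\frac y3\Big)R'(W)|W'-W|<0 .$$
Other sets of weight $W$ cost more than $Y$. By (b), $S(Y)$ is the unique maximizer of $V_\theta$. By (c), it is feasible and $\theta<\theta_p$. Hence it is generated.

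(ii) Let $d=2$, which gives $O(m^2)$ customers and $\theta_p<128$. Let $G$ be the largest integer with $2^G\le1/(4\beta)$. Then $2^G$ has order $m\phi$, and $\beta/h\le1/4$. Given $Y'$ of weight $W'$, choose
$$\theta=\frac{R'(W)}{c_e-\beta/h}\quad\text{if }W'\ge W,\qquad\theta=\frac{R'(W)}{c_e+\beta/h}\quad\text{if }W'<W .$$
By (5), $1<\theta<2r$. Concavity and (6) give
$$R(W')-R(W)\le R'(W)(W'-W)\le\theta\,(c(Y')-c(Y)).$$
So $V_\theta(S(Y'))\le V_\theta(S(Y))$. By (b), (c) and Lemma 1, $S(Y)$ is efficient. □

Theorems 3 and 6 and the bound (4) combine as follows.

**Corollary 7.** *In the range of Theorem 6, the suprema over $\mathcal C(m,\phi,\bar\theta)$ satisfy, with absolute constants,*
$$\sup\mathbb EN=\Theta\big(\min\{m\sqrt{\phi\ln\bar\theta},\ m^2\phi\}\big),\qquad\sup\mathbb EN_{\rm eff}=\Theta(m^2\phi).$$
*The instances of Theorem 6(ii) satisfy $\mathbb EN=O(\sqrt{\mathbb EN_{\rm eff}})$.*

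## 5. Deterministic fixed costs in the plane

Call an instance *planar* if its sites and customers are points of the plane and $t_{ij}$ is their Euclidean distance. The fixed costs are now arbitrary. The grid layout below follows the style of the hardness constructions in [6,10].

**Theorem 8.** *For all integers $K,s\ge2$ and every $\varepsilon>0$, there is a planar instance with at most $K^2s^2$ sites and at least $s^K$ generated sets, each of size $K^2$. Its fixed costs are within a factor $1+\varepsilon$ of each other.*

**Proof.** We use constants $M$, $F$, $\Lambda$ and $p$, chosen large in this order. For $1\le a,a'\le K$, the cluster in row $a$ and column $a'$ has centre $(2\Lambda a',2\Lambda a)$. Its sites are at offsets $(\xi,\zeta)\in\{0,\dots,s-1\}^2$ from the centre. When $a=a'$ we keep only those with $\xi=\zeta$.

A *configuration* opens one site in each cluster. Put $X=\sum_as^{a-1}\xi_{aa}$ and $\kappa=2s^{2K}$. For $\tau=0,\dots,s^K-1$, define
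$$Q_\tau=\kappa\sum(\xi-\xi')^2+\kappa\sum(\zeta-\zeta')^2+\sum_{a,a'}s^{a+a'-2}\xi_{aa'}\zeta_{aa'}-2\tau X .$$
The first sum is over horizontally adjacent clusters and the second over vertically adjacent ones. If either sum is nonzero, then $Q_\tau>0$. Otherwise the configuration is determined by $X$, and $Q_\tau=(X-\tau)^2-\tau^2$. So each $Q_\tau$ has a unique minimizer, with a margin of at least 1, and these minimizers are distinct.

On the segment joining two adjacent centres, place customers of demand $2\kappa$ at signed distances $\sigma/2$ from the midpoint, for $\sigma=-2s,\dots,2s$. Consider a horizontal segment, with open sites at horizontal offsets $\xi$ on the left and $\xi'$ on the right. As $\Lambda\to\infty$, the service distance of customer $\sigma$ is
$$\Lambda+\tfrac12(\xi'-\xi)-\tfrac12|\sigma-\xi-\xi'|+o(1).$$
We have $\sum_\sigma|\sigma-\xi-\xi'|=(\xi+\xi')^2+2s(2s+1)$. The segment therefore costs $\kappa(\xi-\xi')^2$, plus a constant, terms depending on one site only, and $o(1)$. Vertical segments behave in the same way.

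Also place a *local* customer at distance $\Lambda/2$ to the left of each centre. Its demand is $1+4Ms^{a-1}$ for cluster $(a,a)$ and 1 otherwise. The transportation cost of a configuration is then
$$\text{const}+\kappa\sum(\xi-\xi')^2+\kappa\sum(\zeta-\zeta')^2+4MX+\sum_{i\text{ open}}u_i+o(1),$$
where the numbers $u_i$ do not depend on $M$, $F$ or $\Lambda$. Give the site $i$ at offset $(\xi,\zeta)$ in cluster $(a,a')$ the fixed cost
$$f_i=F+\tfrac12\big(s^{a+a'-2}\xi\zeta-u_i\big)-2Ms^{a-1}\xi\cdot\mathbf 1[a=a'] .$$
At $\theta=2+\tau/M$, the transportation cost plus $\theta\,IN$ equals $Q_\tau+O(1/M)+o(1)$, up to a term independent of the configuration.

Choose $M\ge s^K$ so that the $O(1/M)$ error is below $1/4$. Choose $F$ so that the fixed costs are within a factor $1+\varepsilon$ and each exceeds $2s$ times the total demand. A second open site in a cluster is then never worthwhile.

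Next choose $\Lambda$ so that the $o(1)$ error is below $1/4$ and $\Lambda-4s>3\max_if_i$. If a nonempty set misses a cluster, opening a site there saves its local customer at least $\Lambda-4s$, which is worthwhile for $\theta\le3$. Finally choose $p$ above all distances and so large that $z(3)\ge\pi_o$. The minimizer of $Q_\tau$ is now feasible and uniquely optimal at $\theta=2+\tau/M\in(1,\theta_p)$. □

The next bound applies the Voronoi separator method of Marx and Pilipczuk [10] to the value function.

**Theorem 9.** *A planar instance with $m\ge2$ sites has at most $m^{O(\sqrt k)}$ generated sets of size at most $k$.*

**Proof.** We may assume $k\le m$. Let $z_k$ be the maximum of $V_\theta$ over sets of size at most $k$. It suffices to count its pieces on $\theta>0$. A sufficiently small perturbation of the sites cannot reduce this number.

Add three distant auxiliary points whose triangle contains all sites, and such that every customer is nearer to every site than to any of them. Perturb the sites and these points into general position. For the induction, allow any subset of the customers, each with a guaranteed nonnegative revenue that it yields if no open site does better. Let $A(k)$ be the largest number of pieces of $z_k$ for these problems. For $k\le24$ we have $A(k)\le(m+1)^{24}$.

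Let $k>24$ and $1\le|S|\le k$. The Delaunay triangulation of $S$ and the auxiliary points is a maximal planar graph. Miller's theorem [11] says that such a graph on $n$ vertices has a simple cycle of length $O(\sqrt n)$ with at most $2n/3$ vertices strictly on each side. Here each side has at most $2(k+3)/3\le3k/4$ vertices. Let $S^\circ$ be the set of sites on the cycle.

Redraw each Delaunay edge as two segments through a point of its dual Voronoi edge. Use the midpoint of a bounded Voronoi edge, and the point at distance 1 from the end of a ray. This is again a plane drawing. A maximal planar graph has a unique embedding in the sphere, so the cycle separates the other vertices as before.

The cycle is now a polygon meeting only the Voronoi cells of its own vertices. Each customer therefore has a nearest site of $S$ in $S^\circ$ or on its own side of the polygon. Each corner of the polygon is determined by at most four of the $m+3$ points. Over all $S$, there are thus $m^{O(\sqrt k)}$ choices of the polygon and $S^\circ$.

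For each choice, and all $k_1,k_2\le3k/4$ with $|S^\circ|+k_1+k_2\le k$, form
$$-\theta\,IN(S^\circ)+z^{\rm in}_{k_1}(\theta)+z^{\rm out}_{k_2}(\theta).$$
The two subproblems contain the customers inside or on the polygon and those outside it. They may use all sites, and their guarantees are raised to include service from $S^\circ$.

Each such function is at most $z_k$, because the union of the selected sites earns at least as much and costs no more. Each nonempty $S$ has $V_\theta(S)$ at most one of these functions. Hence $z_k$ is the maximum of these functions and $V_\theta(\emptyset)$. Both a sum and a maximum of convex piecewise linear functions have at most as many pieces as their terms together. So
$$A(k)\le m^{O(\sqrt k)}\max_{k'\le3k/4}A(k'),$$
which gives $A(k)=m^{O(\sqrt k)}$. □

Taking $s=2$ in Theorem 8 and $k=m$ in Theorem 9, the largest $N$ for planar instances lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt m\log m)}$. For sets of size at most $k$, where $4\le k\le m^{1-\varepsilon}$ and $\varepsilon>0$ is fixed, the two theorems give the matching order $m^{\Theta(\sqrt k)}$.

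## 6. An illustrative example

Table 4 of [13] reports seven solutions for a problem with 33 sites and fixed costs between 2000 and 3000. The last parameter interval ends at $\theta_p=9.45$. The distribution of the costs is not specified there, and we take them to be independent and uniform.

Redrawing the costs changes each profitability index by a factor of at most $3/2$, so $\theta_p\le14.2$ for every draw. Also $\Phi=33/1000$ and $\mathbb E\,IN^*\le33\cdot2500$. Inequality (3) gives
$$\mathbb EN\le1+\sqrt{0.033\cdot82500\cdot\ln14.2}<86 .$$
The quantity $m^2\phi$ in the general bound (4) is 3267 for this problem.

## 7. Conclusion

Independent fixed costs with bounded densities, together with a bounded profitability index, make the expected output of the parametric heuristic at most linear in the number of sites. In the range of Theorem 6, the dependence on the number of sites, the density bound and the profitability index is determined up to a constant factor. A short output does not imply a small efficient set, which can be quadratically larger.

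Two questions remain. The instances of Theorem 6(i) have $m^{O(\log\bar\theta)}$ customers, and we have not determined the order when $\bar\theta$ is large and the customers are few. In the deterministic planar case, a factor $\log m$ in the exponent separates our two bounds on $N$.
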